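# Characterization of dependent count data that remain parametric under binomial subsampling

Claude

*Autonomous unpublished manuscript*

Each individual of a finite point process is detected with a probability that depends on its location or type. We determine when the resulting count distributions depend on the detection probabilities only through finitely many continuous parameters. If the population size has an exponential moment, this happens exactly when the process becomes a cluster process, with finitely many kinds of bounded clusters, after adding an independent process of that same type. With no moment condition, subsampling into two classes has finitely many parameters exactly when the process is a weighted Hermite process, with weights of either sign. If there are $m$ such parameters, clusters of at most $m-1$ points suffice, and the number of kinds is bounded in terms of $m$ alone. Neither characterization assumes independence or stationarity.

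## 1. Introduction

Counts are pooled over regions or types and recorded with varying efficiency, and yet a single parametric family is usually fitted to all of them. It is natural to ask what this practice assumes about the population being counted.

Wiuf and Stumpf [18] described the models for one count that are closed under binomial subsampling. Puig and Valero [16] added closure under sums of independent counts. For models parameterized by their first $r$ factorial cumulants, they found only the $r$th-order Hermite distributions. Later characterizations by thinning, such as those of Jørgensen and Kokonendji [9] and Bastian and Rempala [3], single out the Poisson, binomial and negative binomial models within prescribed classes.

Counts taken from different parts of one population are, however, seldom independent. For dependent counts there is a classical one-parameter result: a simple point process whose count distribution in a region depends only on the area of the region is mixed binomial or mixed Poisson (Kallenberg [10], Chapter 3). Particular families with more parameters have also been studied, for instance by Diggle and Milne [6] and by Milne and Westcott [14]. To our knowledge, no characterization has been published that leaves both the family and the dependence unspecified.

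Our main result, Theorem 1 in Section 3, gives one for populations whose size has an exponential moment. Fix finitely many kinds of clusters, each of a fixed size, and superpose random numbers of independent copies of them. These numbers may have any joint distribution. The subsamples of such a process have finitely many parameters. The same is then true of any population $X$ for which $X+Y$ is distributed as $Z$, where $Y$ and $Z$ are processes of this type and $Y$ is independent of $X$. Theorem 1 says that there are no other examples. Neither the summand $Y$ nor the exponential moment can be omitted.

Theorem 2 treats arbitrary tails by subsampling into two classes. Its conclusion allows signed weights, but it bounds the size and the number of the clusters independently of the underlying space. It is therefore informative for count vectors of large finite dimension, where Theorem 1 holds trivially. Theorem 3 gives the growth of the number of parameters with the number of classes, and Corollary 1 shows that closure of the bivariate model under independent addition leads back to Hermite distributions. Section 2 contains the definitions, three examples and a reduction to ordinary quadrat counts.

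The proofs use two results developed for Stillman's conjecture in commutative algebra, by Ananyan and Hochster [1] and by Erman, Sam and Snowden [7]. To pass from algebraic identities to probability distributions we use analytic functions of several Banach algebra elements.

## 2. Binomial subsampling of dependent counts

Let $S$ be a standard Borel space and $B$ the space of bounded measurable real functions on $S$, with the supremum norm. A *population* $X$ is a point process on $S$ whose total size $N$ is almost surely finite. Multiple points are allowed, so a population on a finite set is just a count vector. Its probability generating functional (pgfl) is
$$
\Phi(t)=\mathrm E\prod_{x\in X}t(x)=\sum_{n\ge0}J_n(t),\qquad
J_n(t)=\mathrm E\Big[\prod_{x\in X}t(x);\,N=n\Big].
$$
It is analytic in the ball $\|t\|<1$. We write $\partial_u$ for the derivative in the direction $u$. The equation $df_0\wedge\cdots\wedge df_m=0$ means that these differentials are linearly dependent. An analytic identity that holds on a non-empty open subset of an open convex set holds throughout, as one sees by restricting it to segments.

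**Definition 1.** *A survey with $s$ classes is a vector $p\in B^s$ with $p_j\ge0$ and $\sum_jp_j\le1$. Each individual, located at $x$, is independently recorded in class $j$ with probability $p_j(x)$ and missed with the remaining probability. The vector of recorded totals is denoted by $X_p$.*

For $s=1$ and finite $S$, the variable $X_p$ is the sum of binomial subsamples of the components of $X$. In general its probability generating function (pgf) is
$$
\Phi\Big(1+\sum_{j=1}^sp_j(z_j-1)\Big). \tag{1}
$$

**Definition 2.** *The population $X$ is $(s,m)$-parametric if there is a continuous map $\theta$ from the surveys with $s$ classes into $\mathbb R^m$ such that $\theta(p)$ determines the distribution of $X_p$. It is locally $(s,m)$-parametric if such a map exists on a non-empty set of surveys that is open in $B^s$.*

Here $m\ge1$. Nothing is assumed about the way in which the distribution depends on $\theta$. The definition will be used through the following lemma.

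**Lemma 1.** *Let $O$ be open in a Banach space and let $\theta:O\to\mathbb R^m$ be continuous. If $f_0,\dots,f_m$ are $C^1$ functions that are constant on the level sets of $\theta$, then $df_0\wedge\cdots\wedge df_m=0$ on $O$.*

**Proof.** Otherwise the inverse function theorem makes $(f_0,\dots,f_m)$, and hence $\theta$, injective on an $(m+1)$-dimensional ball. This contradicts invariance of domain. □

A *cluster of size $n\ge1$* is a population with exactly $n$ points. We identify it with its pgfl.

**Definition 3.** *Let $Q_1,\dots,Q_k$ be clusters of sizes $n_1,\dots,n_k\le r$. A population is weighted Hermite, with $k$ clusters of size at most $r$, if for some real numbers $w_\nu$,*
$$
J_n=\sum_{\nu_1n_1+\cdots+\nu_kn_k=n}w_\nu\,Q_1^{\nu_1}\cdots Q_k^{\nu_k},\qquad n\ge0. \tag{2}
$$
*If the $w_\nu$ can be taken non-negative, it is a finitely generated cluster process.*

In the second case the $w_\nu$ form the distribution of a random vector $M$, and the process is the superposition of $M_i$ independent copies of $Q_i$, for $i=1,\dots,k$. Independent Poisson variables $M_i$ give a pgfl whose logarithm is a polynomial, so that all subsamples are Hermite. The general case reweights this process by a real function of $M$. Negative weights are to be expected, since Lévy [13] showed that even a univariate Hermite distribution can have negative Poisson coefficients.

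**Proposition 1.** *A population satisfying (2) is $(s,m)$-parametric for every $s$, with $m=\sum_i\{\binom{s+n_i}{n_i}-1\}$.*

**Proof.** By (2), the function (1) is determined by the polynomials $Q_i(1+\sum_jp_jy_j)$ in $y$. Take their non-constant coefficients as $\theta(p)$. □

The next proposition gives a necessary condition. For $\|a\|<1$ and $v\in B$, let $W(a,v)$ be the space of germs at $\tau=0$ of the functions $\tau\mapsto\partial_u\Phi(a+\tau v)$, $u\in B$.

**Proposition 2.** *If $X$ is locally $(2,m)$-parametric, then $\dim W(a,v)\le m-1$ for all $\|a\|<1$ and $v\in B$.*

**Proof.** On the given open set of surveys use the coordinates $a=1-p_1-p_2$ and $v=p_1-p_2$. The pgf (1) at $z=(\tau,-\tau)$, $|\tau|<1$, is $\Phi(a+\tau v)$. Its derivatives with respect to $(a,v)$ form the space $W+\tau W$, where $W=W(a,v)$.

If this space had dimension greater than $m$, the evaluations at some $m+1$ points $\tau_i$ would be linearly independent on it. The functions $\Phi(a+\tau_iv)$ would then contradict Lemma 1. Thus $\dim(W+\tau W)\le m$. If $W\ne0$, take a non-zero $f\in W$ with the highest order of vanishing at zero. Then $\tau f\notin W$, so $\dim W\le m-1$.

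This inequality says that all the $m\times m$ determinants $\det[\partial_{u_i}\partial_v^{\,l_j}\Phi(a)]$ vanish. They are analytic in $(a,v)$, so it holds for all $\|a\|<1$ and $v\in B$. □

Surveys with values in $\{0,1\}$ are counts in disjoint regions. For spatial processes these already suffice.

**Proposition 3.** *Let $X$ have no multiple points and no fixed atoms. Suppose that the distributions of $(X(A_1),\dots,X(A_s))$, for disjoint Borel sets $A_j$, lie in a countable union of compact sets of distributions, each homeomorphic to a subset of $\mathbb R^m$. Then $X$ is locally $(s,m)$-parametric.*

The hypothesis covers every identifiable model that is continuous in a parameter ranging over a $\sigma$-compact subset of $\mathbb R^m$.

**Proof.** The measure $\lambda(A)=\mathrm E[2^{-N}X(A)]$ is finite and has no atoms. For $\|t\|,\|t'\|\le1$ and every $n$,
$$
|\Phi(t)-\Phi(t')|\le2P(N>n)+2^n\int|t-t'|\,d\lambda .
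$$
Hence the distribution of $X_p$ is continuous for $\|p\|_1=\sum_j\int|p_j|\,d\lambda$. The $\{0,1\}$-valued surveys are complete for this distance. By Baire's theorem there are such a survey $q$, a number $\delta>0$ and one of the compact sets, say $K$, that contains the distribution of $X_p$ for every $\{0,1\}$-valued survey $p$ with $\|p-q\|_1<\delta$.

We claim that the same holds for every survey with $\|p-q\|_1<\delta$. By continuity we may assume that $p$ takes finitely many values. Choose a refining sequence of finite partitions that separates points, with $p$ and $q$ constant on the cells. Assign each cell of the $n$th partition independently to class $j$ with probability $p_j$, or to no class with the remaining probability. This gives a random $\{0,1\}$-valued survey $q^n$. The variable $\|q^n-q\|_1$ has mean $\|p-q\|_1$. Its variance is at most $4\sum_A\lambda(A)^2$, summed over the cells, which tends to zero.

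Fix $z\in[0,1]^s$, and let $t$ and $t^n$ be the arguments of $\Phi$ in (1) for $p$ and $q^n$. For distinct points $x_1,\dots,x_l$ we have $\mathrm E\prod t^n(x_i)=\prod t(x_i)$ once the partition separates them. The points of $X$ are almost surely distinct, and so are those of the sum of two independent copies of $X$. Dominated convergence gives
$$
\mathrm E\,\Phi(t^n)\to\Phi(t),\qquad \mathrm E\,\Phi(t^n)^2\to\Phi(t)^2 .
$$
Thus, along a subsequence and for some outcome of the assignments, $\|q^n-q\|_1<\delta$ and $\Phi(t^n)\to\Phi(t)$ for all rational $z$. Since $K$ is compact, the claim follows.

The surveys with $\|p-q\|_1<\delta$ include a non-empty open subset of $B^s$. On it, the embedding of $K$ in $\mathbb R^m$ supplies $\theta$. □

Three examples show what a characterization can and cannot say.

**Example 1.** Let $S$ be the circle and $\mu_\omega(dx)=\{1+\cos(x-\omega)\}\,dx/2\pi$. Choose $\omega$ uniformly, and let $X$ consist of $N$ independent points with distribution $\mu_\omega$, where $N$ is unbounded and independent of $\omega$. Three Fourier coefficients of each $p_j$ determine the distribution of $X_p$, so $X$ is $(s,3s)$-parametric.

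Let $Z$ be any finitely generated cluster process, and consider the convex hull of the normalized mean measures of its clusters. This polytope meets the plane of densities proportional to $1+\alpha\cos x+\beta\sin x$ in a polygon contained in the disc $\alpha^2+\beta^2\le1$. It therefore misses some $\mu_{\omega_0}$. Choose $f\in B$ with $\int f\,d\mu_{\omega_0}>0$ and with negative integral for every measure in the polytope.

For small $\varepsilon>0$, the function $t=1+\varepsilon f$ is positive and $Q_i(t)<1$ for every cluster of $Z$. Hence the conditional expectation of $\prod t(x)$, given the size, is at most one for $Z$. For $X$ it equals $\mathrm E(1+\varepsilon\int f\,d\mu_\omega)^n$ given $N=n$, and this grows geometrically. So $X$ is not a finitely generated cluster process. If $N$ has no exponential moment, then $\mathrm E\prod_{x\in X}t(x)=\infty$, and $X+Y$ is not such a process for any independent population $Y$.

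**Example 2.** Let $S=\{1,2,\dots\}$, $r\ge2$ and $P(v)=\sum_x2^{-rx}v(x)^r$. Inspection of the coefficients shows that, for small $\varepsilon>0$,
$$
\Phi(t)=\exp\Big\{\sum_x2^{-x}(t(x)-1)\Big\}+\varepsilon P(t-1)
$$
is a pgfl. The population is $(1,2)$-parametric and $(2,r+3)$-parametric.

With $s$ classes, the distribution of $X_p$ determines the polynomial $P(\sum p_jy_j)$. Its $\binom{s+r-1}{r}$ coefficients have independent differentials at some interior survey, because the $r$th powers of the linear forms in any open set span all forms of degree $r$. By Lemma 1, at least this many parameters are needed. Letting $s\to\infty$ in Proposition 1, we see that (2) requires clusters of size at least $r$.

**Example 3.** On the same space, independent discrete stable counts (Steutel and van Harn [17]) give $\Phi(t)=\exp\{-\sum_x2^{-x}(1-t(x))^\alpha\}$, $0<\alpha<1$. This population is $(1,1)$-parametric, with $\theta(p)=\sum_x2^{-x}p(x)^\alpha$. However, $W(0,v)$ contains the functions $(1-\tau v(x))^{\alpha-1}\Phi(\tau v)$, which are linearly independent when the $v(x)$ are distinct. By Propositions 1 and 2, the population is not weighted Hermite. With heavy tails, one class is not enough.

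## 3. Characterization

A *form of degree $n$* will mean a function $F(t)=\int t(x_1)\cdots t(x_n)\,d\mu$ on $B$, where $\mu$ is a finite signed measure on $S^n$. By the Jordan decomposition, a form of positive degree $n$ is a linear combination of two clusters of size $n$. Finite sums of forms make up a graded algebra $\mathcal R$, which contains every $J_n$ and is stable under translations and under the derivations $\partial_u$.

Let $\mathcal R_+$ be the ideal spanned by the forms of positive degree. Call a finite family of such forms *primitive* if it is linearly independent modulo $\mathcal R_+^2$.

**Lemma 2.**

(a) *Any finitely many elements of $\mathcal R$ of degree at most $r$ are polynomials in a primitive family of forms of degree at most $r$.*

(b) *A primitive family $P=(P_1,\dots,P_k)$ is algebraically independent, and every element of $\mathcal R$ that is algebraic over $\mathbb R[P]$ belongs to $\mathbb R[P]$.*

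(c) *Elements $F_1,\dots,F_l$ of $\mathcal R$ are algebraically dependent if and only if $dF_1\wedge\cdots\wedge dF_l$ vanishes identically.*

**Proof.** Erman, Sam and Snowden [7], Theorem 1.2, prove the following. Let $R$ be a graded ring whose part of degree zero is a field of characteristic zero. Suppose that each non-zero homogeneous element of positive degree has non-zero image under some homogeneous derivation of negative degree. Then $R$ is the polynomial ring on any homogeneous family that gives a basis of $R_+/R_+^2$. This applies to $\mathcal R$, because $\partial_uF(u)=nF(u)$ for a form of degree $n$. Parts (a) and (b) follow, since a primitive family extends to such a basis.

In finite dimensions, (c) is the Jacobian criterion. In general, independent differentials at one point give an image with interior, which excludes any relation. Conversely, suppose that the differentials are everywhere dependent. On each finite-dimensional subspace of $B$, the relations among the $F_i$ form a non-zero prime ideal of $\mathbb R[y_1,\dots,y_l]$. These ideals decrease as the subspace grows, and chains of prime ideals have bounded length. So there is a smallest one, and its relations hold on $B$. □

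**Lemma 3.** *Let $F_1,\dots,F_l\in\mathcal R$ be algebraically independent, with $d\Phi\wedge dF_1\wedge\cdots\wedge dF_l=0$ on a non-empty open subset of the unit ball. Then every $J_n$ is algebraic over the algebra generated by the homogeneous components of the $F_i$.*

**Proof.** Choose a transcendence basis $H_1,\dots,H_j$ among these components. On a dense open set the $dF_i$ are independent and lie in the span of the $dH_i$. Hence $d\Phi\wedge dH_1\wedge\cdots\wedge dH_j=0$ on an open set, and so on the whole ball. Replacing $t$ by $\tau t$ and comparing powers of $\tau$ gives $dJ_n\wedge dH_1\wedge\cdots\wedge dH_j=0$. Now apply Lemma 2(c). □

We also need three standard facts from several complex variables. Write $\mathcal O(U)$ for the Fréchet algebra of holomorphic functions on an open set $U\subset\mathbb C^k$.

**(A)** Let plurisubharmonic functions $h_n$ be locally uniformly bounded, and let $h=\limsup h_n$. Its upper semicontinuous regularization $h^*$ is plurisubharmonic and equals $h$ almost everywhere. If $h\le\gamma$ on an open set and $\gamma'>\gamma$, then on each compact subset $h_n\le\gamma'$ for all large $n$ (Hartogs' lemma). See Klimek [12], Chapter 2.

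**(B)** If $U$ is pseudoconvex, every finitely generated ideal of $\mathcal O(U)$ is closed. This is a consequence of Cartan's theorems (Hörmander [8], Chapters 4, 6 and 7).

**(C)** If the joint spectrum of elements $P_1,\dots,P_k$ of a commutative unital complex Banach algebra lies in $U$, then evaluation of polynomials at $P$ extends to a continuous homomorphism $f\mapsto f(P)$ on $\mathcal O(U)$. See Arens and Calderón [2] and Bourbaki [5], Chapter I, §4.

**Theorem 1.** *Let $X$ be a population with $\mathrm Ec^N<\infty$ for some $c>1$. The following are equivalent.*

(i) *$X$ is locally $(1,m)$-parametric for some $m$.*

(ii) *For every $s$, $X$ is $(s,m)$-parametric for some $m$.*

(iii) *There is a finitely generated cluster process $Y$, independent of $X$, such that $X+Y$ is also a finitely generated cluster process.*

**Proof.** Under (iii), the pgf of $X_p$ on $(0,1]^s$ is the quotient of those of $(X+Y)_p$ and $Y_p$, so Proposition 1 gives (ii). Clearly (ii) implies (i). We deduce (iii) from (i) in four steps.

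*Step 1: finitely many forms.* The factorial moments $\mu_{(n)}(p)$ of the one-class count $X_p$ are forms, and
$$
\Phi(1+v)=\sum_{n\ge0}\mu_{(n)}(v)/n!,\qquad \|v\|<c-1 .
$$
By Lemmas 1 and 2(c), any $m+1$ of them are algebraically dependent. Choose a transcendence basis $F_1,\dots,F_l$ among them. Summing the identities $d\mu_{(n)}\wedge dF_1\wedge\cdots\wedge dF_l=0$ shows that Lemma 3 applies to the polynomials $F_i(t-1)$. By Lemma 2(a) and (b), there is a primitive family $P=(P_1,\dots,P_k)$ such that
$$
J_n=G_n(P),\qquad n\ge0, \tag{3}
$$
where $G_n$ is a real polynomial of degree at most $n$. We may assume that $k\ge1$.

*Step 2: convergence.* Call a unital algebra homomorphism $\chi:\mathcal R\to\mathbb C$ *bounded* if $|\chi(Q)|\le1$ for every cluster $Q$. We claim that $\sum G_n$ converges in $\mathcal O(U)$ for a pseudoconvex open set $U$ that contains $\chi(P)$ for every bounded $\chi$.

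By Lemma 2, the $P_i$ are algebraically independent on some finite-dimensional subspace of $B$. Let $E$ be its complexification. Given a bounded $\chi$, extend it linearly to complex forms and define
$$
\Pi(u)=\chi\big(P(\,\cdot+u)\big),\qquad u\in E .
$$
This is a polynomial map into $\mathbb C^k$ with $\Pi(0)=\chi(P)$. The leading part of its $i$th component is $P_i(u)$, so some maximal minor of its Jacobian is not identically zero. Thus $\Pi$ is a submersion outside a null set. In particular, images of balls have interior points and preimages of null sets are null.

A form given by a complex measure $\mu$ satisfies $|\chi(F)|\le2\|\mu\|$, where $\|\mu\|$ is the total variation. The homogeneous components of $J_n(\,\cdot+u)$ are given by measures whose total variations sum to at most $P(N=n)(1+\|u\|)^n$. Fix $\varepsilon>0$ with $\rho=(1+\varepsilon)/c<1$. Then (3) gives
$$
|G_n(\Pi(u))|=\big|\chi\big(J_n(\,\cdot+u)\big)\big|\le2\,\mathrm E(c^N)\,\rho^n,\qquad \|u\|<\varepsilon. \tag{4}
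$$

Taking for $\chi$ the evaluation at zero, we see that the $G_n$ are uniformly bounded on some ball of $\mathbb C^k$. Since $\deg G_n\le n$, Cauchy's estimates show that the plurisubharmonic functions
$$
h_n=\max\{\log\rho,\ n^{-1}\log|G_n|\}
$$
are locally uniformly bounded on $\mathbb C^k$. Define $h$ and $h^*$ as in (A), and put $U=\{h^*<0\}$. This sublevel set is open and pseudoconvex. By Hartogs' lemma, $\sum G_n$ converges geometrically on its compact subsets.

For any bounded $\chi$, (4) gives $h\circ\Pi=\log\rho$ on $\|u\|<\varepsilon$. Hence the plurisubharmonic function $h^*\circ\Pi$ equals $\log\rho$ almost everywhere on this ball. The sub-mean-value inequality yields $h^*(\chi(P))\le\log\rho<0$, which proves the claim.

*Step 3: finitely many clusters.* Write each $P_i$ as a linear combination of clusters, and let $D$ range over the finite sets of clusters that contain those used. Let $\mathcal B_D$ be the algebra of functions on $\|t\|\le1$ that are power series in the members of $D$ with absolutely summable complex coefficients. Its norm is the infimum of these absolute sums. It is a quotient of an $\ell^1$ convolution algebra by a closed ideal, and hence a Banach algebra. Each member of $D$ has norm at most one.

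For some $D$, the joint spectrum of $P$ in $\mathcal B_D$ lies in $U$. To see this we use a compactness argument in the manner of [2]. Consider the product of closed unit discs indexed by all clusters. For a point $y=(y_Q)$ of this product, define $P(y)$ by substituting $y_Q$ for $Q$ in the chosen linear combinations. Let $K_D$ be the set of $y$ that satisfy every polynomial relation among the members of $D$ and have $P(y)\notin U$.

The sets $K_D$ are compact and decrease as $D$ grows. A point common to all of them would define a bounded homomorphism with $\chi(P)\notin U$, contrary to Step 2. So some $K_D$ is empty. A character of $\mathcal B_D$ has modulus at most one on $D$ and respects the relations, so it sends $P$ into $U$. Fix this $D$, and write $Q$ for the list of its members.

*Step 4: positivity.* By Hilbert's basis theorem, all the $G_n$ lie in the polynomial ideal generated by $G_0,\dots,G_l$, for some $l$. By (B), each tail $\sum_{n>L}G_n$ lies in the ideal that they generate in $\mathcal O(U)$, and this ideal is a Fréchet space. The tails tend to zero. The open mapping theorem therefore gives
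$$
\sum_{n>L}G_n=\sum_{n\le l}G_nf_{n,L},\qquad f_{n,L}\to0\ \text{ in }\mathcal O(U)\ \text{ as }L\to\infty .
$$
Apply (C) in $\mathcal B_D$ and fix a large $L\ge l$. We obtain
$$
\Phi=\sum_{n\le L}J_n+\sum_{n\le l}J_n\,g_n(Q),
$$
where the absolute values of all the coefficients of the power series $g_0,\dots,g_l$ sum to less than one. Taking real parts, we may assume that the coefficients are real.

Let $H$ be the series whose coefficient at each monomial is the sum of the absolute values of the corresponding coefficients of $g_0,\dots,g_l$. Then $\eta=H(1,\dots,1)<1$, and each $H+g_n$ has non-negative coefficients. Moreover,
$$
\frac{\Phi}{1-H(Q)}=\sum_{n\le l}J_n\Big(1+\frac{H(Q)+g_n(Q)}{1-H(Q)}\Big)+\sum_{l<n\le L}\frac{J_n}{1-H(Q)} . \tag{5}
$$
Here $J_0$ is a non-negative constant and each other $J_n$ is a non-negative multiple of a cluster. So the right side of (5) is a power series in finitely many clusters with non-negative coefficients. Setting $t=1$ shows that the coefficients sum to $1/(1-\eta)$.

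Let $Y$ be independent of $X$, with pgfl $(1-\eta)/(1-H(Q))$. Then $Y$ is a finitely generated cluster process, and by (5) so is $X+Y$. □

*Remark.* The idea of removing negative coefficients by a positive multiplier goes back to Poincaré and to Pólya [15]. By Proposition 3, if $X$ has an exponential moment, no multiple points and no fixed atoms, then (iii) already follows when the quadrat counts $X(A)$ belong to one identifiable continuous model with a $\sigma$-compact parameter domain in $\mathbb R^m$.

### 3.1. Arbitrary tails and uniform bounds

The primitive family in Lemma 2 may be arbitrarily large. The next lemma replaces it by a bounded number of clusters.

**Lemma 4.** *For each $r$ there is a number $C(r)$, independent of $S$, with the following property. Given at most $r^2$ forms of degree at most $r$, there are at most $C(r)$ clusters of size at most $r$ whose polynomials include every element of $\mathcal R$ that is algebraic over the algebra of the given forms.*

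**Proof.** We use Theorem A of Ananyan and Hochster [1] in the following form. There is a number $A=A(l,r)$ with this property. Let $H_1,\dots,H_l$ be linearly independent homogeneous complex polynomials of positive degrees at most $r$, in any finite number of variables. Suppose that no non-zero homogeneous linear combination of them is a sum of at most $A$ products of two homogeneous polynomials of positive degree. Then they form a regular sequence, and the scheme that they define is regular in codimension one.

By Lemma 2, the given forms and all the elements algebraic over them lie in $\mathbb R[P]$ for a primitive family $P$. We work in the polynomial ring $\mathbb C[P]$. It has two gradings: the degree in $t$, and the ordinary degree in the variables $P_i$, which we call the *length*. The length of a monomial does not exceed its degree. We run the reduction of [1] with respect to length, keeping track of degree.

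Start with the non-constant bihomogeneous components of the given forms, of which there are at most $r^3$. At each stage discard linearly dependent members, leaving $l$, say. Suppose that a non-zero combination of members of equal length is a sum of at most $A(l,r)$ products as above. Take one of its non-zero components of fixed degree. This is again a combination of members, and it is a sum of at most $rA(l,r)$ products of bihomogeneous elements of smaller length and degree. Replace one member occurring in it by these factors.

The algebra generated does not shrink. The vector counting the members of lengths $r,r-1,\dots,1$ decreases lexicographically, and each such vector has finitely many possible successors. By König's lemma the process stops at a list $H_1,\dots,H_l$ with $l$ bounded in terms of $r$. If the list is empty, only constants are algebraic and there is nothing more to prove. Otherwise the quoted theorem applies.

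The maximal minors of the Jacobian of $H$ with respect to $P$ have no common non-constant factor. Indeed, such a factor could be taken homogeneous. It would then vanish on a non-empty subset of $\{H=0\}$ of codimension at most one, consisting of singular points.

Now let $F\in\mathbb C[P]$ be algebraic over $\mathbb C[H]$. We show that $F\in\mathbb C[H]$ by induction on length. By the Jacobian criterion its components of fixed length are also algebraic, so assume that $F$ is homogeneous of positive length. Differentiating its minimal equation gives
$$
dF=\sum_ic_i\,dH_i,
$$
where the $c_i$ are rational functions algebraic over $\mathbb C(H)$. By Cramer's rule, the denominator of $c_i$ divides every maximal minor. So $c_i$ is a polynomial, and it is zero or homogeneous of smaller length than $F$. By induction $c_i\in\mathbb C[H]$, and Euler's identity gives $F\in\mathbb C[H]$.

Finally, the real and imaginary parts of each $H_i$ are forms of degree at most $r$. Each is a linear combination of two clusters, so $4l$ clusters suffice. □

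**Theorem 2.** *Let $X$ be any population.*

(a) *$X$ is $(2,m)$-parametric for some $m$ if and only if it is weighted Hermite. If it is locally $(2,m)$-parametric, then it is weighted Hermite with at most $C(m-1)$ clusters of size at most $m-1$.*

(b) *Suppose that $\mathrm EN^r<\infty$, and that the distributions of the one-class counts $X_p$ lie in a model parameterized by its first $r$ factorial cumulants. Then $X$ is weighted Hermite with at most $C(r)$ clusters of size at most $r$.*

**Proof.** (a) Sufficiency is Proposition 1. For necessity, let $l$ be the largest value of $\dim W(a,v)$, so that $l\le m-1$ by Proposition 2. If $l=0$, the population is empty. Otherwise choose $(a,v)$ attaining $l$. The Wronskian of a basis of $W(a,v)$ does not vanish identically. After moving $a$ slightly in the direction $v$, we may assume that it is non-zero at $\tau=0$.

Expand $\Phi(a+v')=\sum_nf_n(v')$ in homogeneous terms. Each $f_n$ is a form, given by a measure of total variation at most $\sum_{j\ge n}\binom jn\|a\|^{j-n}P(N=j)<\infty$. For every $v'$ and small $\tau$,
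$$
\partial_u\Phi(a+\tau v')=\sum_{n\ge1}\tau^{n-1}\,\partial_uf_n(v'). \tag{6}
$$
The condition on the Wronskian shows that $df_1(v),\dots,df_l(v)$ are independent. Hence $f_1,\dots,f_l$ are algebraically independent.

By (6), for every $v'$ the differentials $df_n(v')$ span a space of dimension $\dim W(a,v')\le l$. Thus $df_n\wedge df_1\wedge\cdots\wedge df_l=0$ for all $n$. Summing over $n$, we can apply Lemma 3 to $F_i(t)=f_i(t-a)$, $i\le l$. These polynomials have at most $l^2$ non-constant homogeneous components, of degree at most $l$. Lemma 4 now gives (2).

(b) The forms $\mu_{(1)}(p),\dots,\mu_{(r)}(p)$ determine the distribution of $X_p$. Choose a transcendence basis $F_1,\dots,F_l$ among them, and a non-empty open set of surveys on which the $dF_i$ are independent. On this set each $d\mu_{(n)}$, $n\le r$, lies in their span.

Take $p$ in this set and $u$ in the common kernel of the $dF_i(p)$. The implicit function theorem gives a curve through $p$, tangent to $u$, on which the $F_i$ are constant. All of $\mu_{(1)},\dots,\mu_{(r)}$ are constant on this curve, and hence so is $P(X_p=0)=\Phi(1-p)$. Therefore $\partial_u\Phi(1-p)=0$. Lemma 3 applies to the $F_i(1-t)$, and Lemma 4 finishes the proof. □

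Part (b) keeps the parameterization of Puig and Valero [16] and allows the counts being added to be arbitrarily dependent. Example 2 shows that, for $m\ge5$, the size bound in (a) cannot be lowered below $m-3$. We give no explicit value for $C(r)$. Since the bounds do not depend on $S$, they also hold uniformly over the bounded windows of a locally finite point process whose restrictions satisfy the hypothesis with the same $m$ or $r$.

### 3.2. The number of parameters and the Hermite case

The *order* of a weighted Hermite population is the least $r$ for which (2) holds with clusters of size at most $r$. It can be read from the number of parameters. The next result is related to the universality of forms of high rank (Kazhdan and Ziegler [11]) and to the dimension theory of Bik, Draisma, Eggermont and Snowden [4].

**Theorem 3.** *Let $X$ be weighted Hermite of order $r$, with $P(N>0)>0$. Let $m_s$ be the least $m$ for which $X$ is $(s,m)$-parametric. Then, for some positive integer $b$,*
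$$
m_s=b\,\frac{s^r}{r!}+O(s^{r-1})\qquad(s\to\infty).
$$

**Proof.** By Lemma 2(a), (3) holds for a primitive family of forms of degree at most $r$. Choose one with as few members $P_1,\dots,P_b$ of degree $r$ as possible. By the definition of the order, $b\ge1$. The proof of Proposition 1, with the $P_i$ in place of the $Q_i$, gives the upper bound.

Write $G_{n,i}$ for the $i$th partial derivative of $G_n$. No non-zero $\beta\in\mathbb R^b$ satisfies $\sum_i\beta_iG_{n,i}=0$ for all $n$, since otherwise a linear change of $P_1,\dots,P_b$ would remove one of them. As $P$ is algebraically independent, there are $t_1,\dots,t_l\in B$ such that
$$
\sum_{i\le b}\beta_iG_{n,i}(P(t_j))=0\ \text{ for all }n\text{ and all }j\le l\quad\Longrightarrow\quad\beta=0. \tag{7}
$$

Let $s>l$, and let $q=(q_i)$ range over the tuples of homogeneous polynomials in $z_1,\dots,z_s$ with $\deg q_i=\deg P_i$. Consider the differential of $q\mapsto(G_n(q))_{n\ge0}$ at $q=P(\sum_{j\le l}t_jz_j)$. Perturb only $q_1,\dots,q_b$, and only by polynomials in $z_{l+1},\dots,z_s$. Setting $(z_1,\dots,z_l)$ equal to each unit vector and using (7), we see that the differential is injective on these perturbations. Hence at least
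$$
M=b\binom{s-l+r-1}{r}
$$
of the coefficients of the $G_n(q)$ are algebraically independent functions of $q$.

Next, let $P_{i,\alpha}(p)$ be the coefficient of $z^\alpha$, $|\alpha|=\deg P_i$, in $P_i(\sum_jp_jz_j)$. These are forms on the space $S\times\{1,\dots,s\}$, and they are primitive. Indeed, in a linear relation modulo products we can isolate one multidegree $\alpha$ and set $p_1=\cdots=p_s$, obtaining such a relation among the $P_i$. By Lemma 2(b), the $P_{i,\alpha}$ are algebraically independent.

It follows that $M$ of the coefficients of the polynomials $J_n(\sum_jp_jz_j)$ are algebraically independent functions of $p$. These coefficients are probabilities of outcomes of the survey $(p_1,\dots,p_s,1-\sum_jp_j)$. Lemmas 1 and 2(c) give $m_{s+1}\ge M$, which is the required lower bound. □

We finally restore closure under sums of independent counts. With two classes, it forces the Hermite form without any assumption on moments or on the meaning of the parameters.

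**Corollary 1.** *Let $\mathcal F$ be a model of bivariate count distributions that is closed under independent addition and admits a continuous injective map into $\mathbb R^m$. If $\mathcal F$ contains the distributions of all the two-class counts $X_p$, then $\Phi=\exp F$ for some $F\in\mathcal R$ of degree at most $m-1$.*

**Proof.** Put $\psi=\log\Phi$ on the set of $a$ with $0<\inf a\le\sup a<1$. Let $V$ be the span of the germs $\tau\mapsto\partial_u\psi(a+\tau v)$, over all such $a$ and all $u,v\in B$.

Any number of independent copies of $X$, placed on disjoint copies of $S$, form a $(2,m)$-parametric population with pgfl $\prod_j\Phi(t_j)$. Given finitely many of the germs above, we can use one copy for each. They then belong to a single space $W$ of this population, after multiplication by a common non-vanishing function. Proposition 2 gives $\dim V\le m-1$.

The space $V$ is stable under $f(\tau)\mapsto f(2\tau)$. If $\pi$ is the minimal polynomial of this operator, the $n$th Taylor coefficient of any $f\in V$ vanishes unless $\pi(2^n)=0$. So $V$ consists of polynomials. Small translates of the spanning germs lie in $V$, and therefore $V$ is stable under differentiation. Its elements thus have degree at most $m-2$.

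Taking $u=v$, we find that $\psi(a+\tau v)$ has degree at most $m-1$ for every $v$. Hence the Taylor series of $\psi$ at $a$ stops at that degree. Its terms lie in $\mathcal R$ because those of $\Phi$ do. The identity $\Phi=\exp F$ extends to the unit ball by analyticity. □

Taking $S=\{1,2\}$, we conclude that a model $\mathcal F$ as in the corollary that is also closed under two-class surveys consists of generalized bivariate Hermite distributions, in the sense of [14]. The discrete stable laws show that the corresponding univariate statement is false.
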